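# Reinforcement Learning under Multiple Constraints in Time Polylogarithmic in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We compute deterministic policies for Markov decision processes with any fixed number of expectation, almost sure, anytime, and chance constraints, in time polynomial in the *logarithm* of the horizon. Resources may be replenished as well as consumed. The value is optimal up to an exponentially small error, and each constraint is relaxed by an inverse-polynomial fraction of its scale. The exponential accuracy can instead be given to one constraint, whereas giving it to two is PSPACE-hard. For packing problems with randomly perturbed budgets, we obtain in smoothed polynomial time a near-optimal policy that violates no constraint. The method has three ingredients: (1) budget augmentation, (2) a moment relaxation repaired by smoothing, and (3) budget scaling.

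## 1 Introduction

A warehouse robot drains and recharges its battery, heats and cools its motors, and must keep its risk of collision small. It does all of this over billions of control steps. Planning for such a system requires several constraints of different kinds, over a horizon far longer than the description of the model.

McMahan [15] gave a fully polynomial-time approximation scheme (FPTAS) for deterministic policies in a constrained Markov decision process (cMDP). His scheme allows one expectation, almost sure, or anytime constraint. He asked whether several constraints can be met efficiently, for example under smoothed analysis. The scheme's running time also grows like $H^5$ in the horizon $H$. For discounted and shortest-path problems, the effective horizon can be exponential in the input length. We address both limitations:

> *Can a deterministic policy that respects several constraints be found in time polynomial in the description of the problem, however long the horizon?*

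The usual approach stores the remaining budgets in the state and rounds them. This commits an error at every step, so the grid must become finer as $H$ grows. Unbiased rounding does not remove the difficulty. When a resource is repeatedly spent and replenished, the accumulated rounding noise eventually exceeds its capacity.

**Past Work.** Linear programming handles any horizon when policies may randomize and all constraints are in expectation [1]. Requiring determinism makes the problem NP-hard [7]. McMahan and Zhu [17] gave approximation algorithms with budget violation for anytime constraints. The closest result is McMahan's later bicriteria algorithm [16]. It attains the optimal value for a constant number of recursively computable constraints, including chance constraints, with a small additive violation. These approximation algorithms take time polynomial in $H$.

**Our Contributions.** Fix the number of constraints, and let $|M|$ be the input length, with $H$ written in binary.

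1. In time $\mathrm{poly}(|M|,1/\delta,\log(1/\zeta))$, we find a deterministic policy whose value is within $\zeta$ of optimal and whose constraints are relaxed by a fraction $\delta$ (Theorem 3). For example, it suffices to enlarge each battery by $\delta$ times its capacity, however often the battery is cycled.
2. In the same time, we can keep the budget of one expectation, almost sure, or anytime constraint up to error $\zeta$. The value guarantee for nonnegative rewards is then $(1-\delta)V^*-\zeta$ (Theorem 4). Keeping two budgets is PSPACE-hard (Proposition 2).
3. For packing problems with randomly perturbed budgets, we meet *all* constraints exactly and approximate the value in smoothed polynomial time (Theorem 5). For these problems, this answers the smoothed-analysis question of [15].

The construction draws one random seed before execution. The guarantees hold with probability $1-\zeta$ for the resulting fixed deterministic policy. Relaxed anytime constraints hold surely if a zero-cost action is always available, as [15] assumes for infinite horizons. Otherwise they hold with probability $1-\zeta$.

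We begin with the linear program for occupancy measures of the budget-augmented MDP. Instead of conserving flow at every budget vector, we conserve its first $D$ moments in each cell of a coarse grid. A random translation of any solution is then a true flow, up to total variation error $O(H2^{-D})$. Translation costs a little budget once, rather than at every step. Hence a degree $D$ logarithmic in $H$ suffices.

### 1.1 Related Work

**Counters and Long Horizons.** Exact finite-horizon planning is EXPTIME-complete when the horizon is in binary [2]. Brázdil et al. [4] approximate one-counter MDPs in exponential time. Algorithms for several cost bounds take time polynomial in the numerical budgets [11, 19].

**Moments and Smoothing.** Testing flow conservation against a small function class is the basis of approximate linear programming [5] and of moment methods in optimal control [14]. Our averaging of translated flows is a primal counterpart of Krylov's mollification of supersolutions [13]. That matching moments gives closeness after convolution is a standard statistical tool [21]. We combine these ideas to obtain policies with only logarithmic dependence on the horizon.

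**Approximation Schemes.** Treating value as a demand, and revealing successor states one at a time, come from [15]. Budget augmentation appears in [16, 17]. Our threshold library resembles the approximation sets of [10], refined by scaling [8]. Guarantees that are exact in one objective are studied in [12]. Our notion of smoothed running time follows [3].

## 2 Cost Criteria

This section defines the model, the constraints, and their relaxations.

**Constrained Markov Decision Processes.** A cMDP $M$ has $S$ states, finitely many actions, an initial state $s_0$, rewards $r(s,a)$, and transition probabilities $P(s'\mid s,a)$. All data are rational. Each row of $P$ sums to at most one, and the missing mass is the probability that the episode ends.

The input includes an integer $H$, in binary, that bounds the expected episode length under every policy from every state. This covers finite horizons with time stored in the state, shortest-path problems in which every policy terminates, and discounting with $H=\lceil 1/(1-\gamma)\rceil$. Rewards and costs are summed along the episode without further weights.

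**Definition 1 (Constraints).** Let $c(s,a)$ be a cost function of arbitrary sign.

1. An *expectation constraint* $(c,B)$ requires $\mathbb E^\pi[\sum_t c(s_t,a_t)]\le B$.
2. A *resource constraint* $(c,B,U,p)$ has capacity $U\in(0,\infty]$ and initial level $z_0=B\in[0,U]$. The level evolves by
$$z_{t+1}=\min\{U,\ z_t-c(s_t,a_t)\}.$$
The resource *fails* if some $z_t$ is negative. The constraint requires failure probability at most $p$.

**Objective.** Given $d$ constraints, we study
$$V^*=\sup\Big\{\mathbb E^\pi\Big[\sum_t r(s_t,a_t)\Big]\ :\ \pi\text{ is deterministic and meets every constraint}\Big\}.\tag{CON}$$
Policies may depend on the history. Throughout, $d$ is a constant.

**Proposition 1 (Classical Criteria).** *Resource constraints express anytime constraints with $B\ge0$, almost sure constraints on the total cost, and chance constraints on a total of nonnegative costs.*

Some relaxation is unavoidable. Call an action *free* if it has cost zero in every constraint.

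**Proposition 2 (Hardness).** *With two anytime constraints, it is PSPACE-hard to distinguish $V^*=0$ from $V^*\ge1/2$. This holds even if every state has a free action.*

Write $c_{\max}=\max|c(s,a)|$. Let $R_c>0$ bound the absolute expected total cost over all policies and starting states. The best such bound can be found by linear programming and is at most $Hc_{\max}$.

**Definition 2 (Relaxation).** For $\delta,\zeta\in(0,1)$, the *relaxed* constraints are as follows.

| Constraint | Relaxation |
|---|---|
| Expectation, with $c\ge0$ or $c\le0$ | $B$ becomes $B+\delta\lvert B\rvert+\zeta$ |
| Expectation, with mixed signs | $B$ becomes $B+\delta R_c+\zeta$ |
| Resource, $U<\infty$ | $B$ and $U$ each increase by $\delta U$ |
| Resource, $U=\infty$ | $B$ increases by $\delta(B+Hc_{\max})$ |

For resources, $p$ also becomes $(1+\delta)p+\zeta$.

An expectation constraint, or a resource constraint with $U=\infty$, may instead be declared *tight*. A tight expectation constraint is relaxed only to $B+\zeta$. For a tight resource, only $p$ is relaxed.

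When $c\ge0$, the capacity plays no role. We may then take $U=B$, which gives the relaxed budget $(1+\delta)B$, or take $U=\infty$ and declare the constraint tight.

**Policy Representation.** A *seeded policy* is a polynomial-size program with polynomially many seed bits. The seed is drawn uniformly, once, before execution. For each seed, the program is a deterministic policy that uses polynomial memory and polynomial time per step.

## 3 Budget Augmentation

We first reduce constraint satisfaction to keeping a vector of budgets inside a cube. The reward will later be handled as one more constraint.

**Definition 3 (Budget MDP).** A *budget MDP* of dimension $k$ is an MDP with a horizon bound in which each pair $(s,a)$ has two successors $s^1,s^2$. They have probabilities $P_1,P_2\ge0$ with $P_1+P_2\le1$. Each pair also has a set
$$G_{s,a}\subseteq([0,1]^k)^3,$$
given by non-strict polynomial inequalities with densely encoded rational coefficients.

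A *move* from the configuration $(s,b)$ is an action $a$ and a triple $(b,b^1,b^2)\in G_{s,a}$. It leads to $(s^i,b^i)$ with probability $P_i$. A configuration is *viable* if it lies in a set whose members each have a move with all positive-probability successors in the set.

For example, a resource uses the rule $b^i\le b-c$, and an expectation constraint uses $b\ge c+P_1b^1+P_2b^2$. Both rules survive adding the same nonnegative number to $b,b^1,b^2$. The next definition permits such translations.

**Definition 4 (Controller).** A *$(\delta,\tau,\xi)$-controller* for $(s_0,b)$ is a randomized procedure with polynomial memory and polynomial time per step. It holds a vector $y$, initially $b+(\tau,\delta,\dots,\delta)$.

At each step, it may first lower coordinates of $y$. It then either aborts or plays an action $a$ with a triple $(y,y^1,y^2)$. After outcome $i$ it holds $y^i$. We require that:

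1. Every played triple is within $\tau$, coordinatewise, of $g+(x,x,x)$ for some $g\in G_{s,a}$ and $x\in[0,\infty)\times[0,\delta]^{k-1}$.
2. The probability of ever aborting is at most $\xi$.

**Theorem 1 (Reduction).** *Consider $d$ constraints, one of them tight, and let $n=|M|+\log(1/(\delta\zeta))$. In time $\mathrm{poly}(n)$, we can construct a budget MDP of dimension at most $2d$, a configuration $(s_0,b)$, and parameters $\delta'\ge\delta/\mathrm{poly}(n)$ and $\tau,\xi\ge2^{-\mathrm{poly}(n)}$ such that:*

1. *If a deterministic policy meets all constraints, then $(s_0,b)$ is viable.*
2. *Any $(\delta',\tau,\xi)$-controller for $(s_0,b)$ yields a seeded policy that meets all relaxed constraints with probability at least $1-\zeta$ over the seed.*
3. *If every state has a free action, then for every seed this policy meets all relaxed resource constraints and all relaxed non-tight expectation constraints with $c\ge0$. Moreover, relaxed resources whose original $p$ is zero never fail.*

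It remains to construct a controller for every viable configuration.

## 4 Moment Relaxation

This section gives a linear program with few rows whose solutions can be executed for exponentially many steps.

**Cells and Moments.** Fix side lengths $\ell=(\ell_1,\dots,\ell_k)$ and a degree $D$. Fix also a fine lattice $Q^{-1}\mathbb Z^k$ containing $\ell$. A *cell* is a state together with a closed box of the grid with sides $\ell$. Its *corner* $o$ is the least point of the box. The moments of a signed measure $\nu$ on the cell are
$$M_\alpha(\nu)=\int\prod_{j=1}^k\Big(\frac{y_j-o_j}{\ell_j}\Big)^{\alpha_j}\,d\nu(y),\qquad \alpha\in\{0,\dots,D-1\}^k.$$

Let $K$ be the law of a sum of $D$ independent uniform lattice points of $\prod_j[0,4\ell_j)$. Its support lies in $[0,4D\ell]$.

**Lemma 1 (Smoothing).** *Every signed measure $\nu$ on the lattice points of a cell satisfies*
$$\|\nu*K\|_1\le2^k\Big(\max_\alpha|M_\alpha(\nu)|+2^{-D}\|\nu\|_1\Big).$$

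**The Program.** The program depends on a finite set of *active* cells, an active source cell $C_0$, an offset $u\ge0$, and a *library*. A library entry is a pair $(s,t)$, with $t$ a lattice point, together with a procedure that can start from any $(s,y)$ with $y\ge t$. We say that the entry *covers* these configurations.

**Definition 5 (Moment Program).** A *column* $m$ consists of $(s,a,y,y^1,y^2)$ and the following labels:

- an active cell $C$ containing $(s,y)$;
- for each $i$ with $P_i>0$, either an active cell $C^i$ containing $(s^i,y^i)$ or an entry covering it. In the first case, outcome $i$ *continues*.

The column is *exact* if $(y,y^1,y^2)=g+(x,x,x)$ for some $g\in G_{s,a}$ and $x\in u+[0,\ell]$. It is a *lattice column* if its three vectors are lattice points within $1/Q$ of those of an exact column with the same action and labels.

Let $\chi_C(y)$ list the moments of a unit mass at $y$ in the block of cell $C$, with zeros in the blocks of the other active cells. Define
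$$\Phi(m)=\chi_C(y)-\sum_{i\text{ continuing}}P_i\,\chi_{C^i}(y^i),\qquad e=\chi_{C_0}(\text{corner of }C_0).$$
The program asks for a countably supported measure $\mu\ge0$ on exact columns with
$$\sum_m\mu(m)\le H,\qquad \sum_m\mu(m)\Phi(m)=e.\tag{MP}$$
An *$\eta$-solution* is a finitely supported rational measure $\mu\ge0$ on lattice columns, of mass at most $H$, with $\|\sum_m\mu(m)\Phi(m)-e\|_1\le\eta$.

Let $N$ be the number of rows, which is $D^k$ times the number of active cells.

**Lemma 2 (Solver).** *Fix $k$, let $\eta\in(0,1)$, and suppose $Q\ge8kDNH/(\eta\min_j\ell_j)$. A deterministic algorithm either finds an $\eta$-solution or correctly reports that (MP) is infeasible. Its running time is polynomial in $N$, $\log Q$, and the encoding length of the other data.*

**Execution.** A solution is executed as follows. The vector $y$ is tracked exactly, and only the choice of column is random.

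> **Algorithm 1: Phase**
>
> **Input:** an $\eta$-solution $\mu$ with source $C_0$.
>
> 1. Draw $x\sim K$ and set $y\gets(\text{corner of }C_0)+x$.
> 2. Choose a column $m$ at the current state with probability proportional to $\mu(m)K(y-y(m))$. Abort if all weights vanish.
> 3. Put $x=y-y(m)$. Play the action of $m$ with the triple $(y,\ y^1(m)+x,\ y^2(m)+x)$.
> 4. On outcome $i$, set $y\gets y^i(m)+x$. If $i$ continues, go to line 2. Otherwise hand control to the entry labeling $i$.

**Lemma 3 (Soundness).** *Algorithm 1 aborts before handing over control with probability at most $2^k\big(\eta+2^{-D}(2H+1)\big)$.*

## 5 Approximation Algorithms

One moment program gives inverse-polynomial accuracy in every coordinate. We now make one coordinate exponentially accurate and derive the main results.

**Budget Scaling.** Suppose the library covers every viable configuration once a certain slack is added. If a configuration stays covered when the slack in the first coordinate is removed, it needs no further work. Every other viable configuration has its first coordinate close to a library threshold. We can therefore halve that slack by refining only near the thresholds.

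Assume $1/\delta$ is an integer, and set
$$J=\lceil\log_2(1/\tau)\rceil,\qquad \sigma=\frac{\delta}{J},\qquad \eta=\frac{\xi}{2^{k+2}J},\qquad D=\Big\lceil\log_2\frac{2H+1}{\eta}\Big\rceil.$$

> **Algorithm 2: Budget Scaling**
>
> Start with an empty library. For $j=1,\dots,J$:
>
> 1. Set $\ell=(2^{-j},\sigma,\dots,\sigma)/(5D)$ and $u=(0,(j-1)\sigma,\dots,(j-1)\sigma)$.
> 2. Consider the cells with corner $o\in[0,2]^k$. If $j=1$, all are active. Otherwise, a cell at state $s$ is active if $|o_1-t_1|\le2^{2-j}$ for some entry $(s,t)$.
> 3. Apply Lemma 2 with each active cell as the source, using the library from the previous round.
> 4. For each solution found, with source state $s$ and corner $o$, add the entry $(s,o+4D\ell)$. Its procedure is Algorithm 1.
> 5. Among entries that agree in $(s,t_2,\dots,t_k)$, keep only one with the least $t_1$. The procedures of the others remain stored.
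>
> Return the procedure of an entry covering $(s_0,b+(\tau,\delta,\dots,\delta))$. If there is none, return "not viable."

**Theorem 2 (Viability).** *For fixed $k$ and $\delta,\tau,\xi\in(0,1)$, Algorithm 2 either correctly reports that $(s_0,b)$ is not viable or returns a $(\delta,\tau,\xi)$-controller for it. It is deterministic, and its running time is polynomial in the input length, $1/\delta$, and $\log(H/(\tau\xi))$.*

**Optimizing the Value.** A demand for value at least $v$ is the expectation constraint $(-r,-v)$. Declaring it tight and searching over $v$ gives our main theorem.

**Theorem 3 (Optimal Value).** *For every fixed $d$, there is a deterministic algorithm with running time $\mathrm{poly}(|M|,1/\delta,\log(1/\zeta))$ that either correctly reports that (CON) is infeasible or returns a seeded policy and a number*
$$v\ge V^*-\zeta.$$
*With probability at least $1-\zeta$ over the seed, the policy has value at least $v$ and meets every relaxed constraint. Part 3 of Theorem 1 also holds.*

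**Theorem 4 (One Tight Constraint).** *The same holds with any one eligible constraint declared tight, and with the guarantee $v\ge V^*-\delta R_r-\zeta$. If $r\ge0$, the guarantee is $v\ge(1-\delta)V^*-\zeta$.*

By Proposition 2, Theorem 4 cannot be extended to two tight constraints unless $\mathrm P=\mathrm{PSPACE}$.

**Remark 1 (Short Horizons).** If episodes have polynomially bounded length, the values, costs, and failure probabilities of deterministic policies share a denominator of polynomial bit length. A sufficiently small $\zeta$ can then be dropped from tight expectation constraints and from resources with $p=0$. Thus Theorem 4 recovers, through a randomized construction, the guarantees of [15] for its three classical criteria.

**Smoothed Feasibility.** In a *packing instance*, rewards and expectation costs are nonnegative, every state has a free action, all budgets are positive, and every resource starts full, so $B=U$. Resource costs may have either sign.

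Let $\theta$ list the budgets $B$ and the nonzero risk bounds $p$. In a *$\kappa$-smoothed* instance, an adversary chooses all the data. Each coordinate of $\theta$ is then multiplied by an independent random number in $[1,2]$ with density at most $\kappa$. Capacities remain equal to budgets. The algorithm may read as many bits of $\theta$ as it needs.

**Theorem 5 (Smoothed FPTAS).** *Fix $d$. There is an algorithm that, given a $\kappa$-smoothed packing instance and $\epsilon,\zeta\in(0,1)$, returns a seeded policy with the following guarantees.*

1. *For every seed, the policy meets all the original constraints exactly.*
2. *With probability at least $1-\zeta$ over the seed, its value is at least $(1-\epsilon)V^*-2\zeta$.*
3. *For every $\rho>0$, with probability at least $1-\rho$ over the perturbation, the running time is $\mathrm{poly}(|M|,\kappa,1/\epsilon,1/\rho,\log(1/\zeta))$.*

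## 6 Conclusions

For a fixed number of classical constraints, near-optimal deterministic policies can be constructed in time polylogarithmic in the horizon. One quantity can be controlled to exponential accuracy, and controlling two budgets in this way is PSPACE-hard. For packing problems, a small perturbation of the budgets removes the need for any violation. These results rest on one structural fact: translating a legal assignment of budgets keeps it legal.

**Future Work.** We do not know how to choose the seed deterministically. We also do not know whether the method covers every time-space recursive criterion of [15]. Finally, for non-tight resources with signed costs and unlimited capacity, our tolerance contains the term $\delta Hc_{\max}$. Whether $\delta(B+c_{\max})$ suffices is open.

## A Proofs for Section 2

### A.1 Proof of Proposition 1

An anytime constraint bounds every prefix sum of the costs by $B$, almost surely. This is the resource constraint $(c,B,\infty,0)$. If $c\ge0$, a resource fails exactly when the total cost exceeds $B$. This gives chance constraints, and almost sure constraints when $p=0$.

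It remains to treat an almost sure constraint with signed costs. Let $X_0=\varnothing$. Let $X_{i+1}$ consist of the states at which every action has positive probability of ending the episode or entering $X_i$. These sets increase and stabilize by step $S$. From a state outside $X_S$, some policy would never terminate, so $X_S$ contains every state.

Thus every policy, after every history, ends within $S$ more steps with positive probability. If the total cost is at most $B$ almost surely, every prefix therefore costs at most $B+Sc_{\max}$. In particular, the constraint is infeasible if this number is negative. Otherwise, redirect termination through one last step of cost $Sc_{\max}$, with zero reward and zero other costs. The original constraint is then equivalent to $(c,B+Sc_{\max},\infty,0)$. ∎

### A.2 Proof of Proposition 2

Reachability is PSPACE-complete for finite automata with one counter, binary updates, and a binary bound $L$ confining the counter to $[0,L]$ [6]. Counter tests can be simulated by subtracting or adding a constant and then undoing the change. We may therefore assume that there are no tests and that the target is a state.

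Let the automaton have $n$ states and initial counter $x$. View its transitions as actions. Give an update $w$ cost $-w$ in an anytime constraint with budget $x$, and cost $w$ in another with budget $L-x$. Together they confine the counter to $[0,L]$.

Add to every state a free action that ends the episode. It earns reward one at the target, and all other rewards are zero. After every other action, end the episode with probability $1/(2n(L+1))$.

If the target is unreachable, then $V^*=0$. Otherwise, some legal run reaches it in fewer than $n(L+1)$ steps, so $V^*\ge1/2$. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 1

Let $R\ge2$ exceed every $R_c$ by at least one. Set
$$H'=(S+1)H,\qquad \eta_0=\frac{\zeta}{100H'},\qquad \xi_0=\frac{\zeta}{100R},\qquad \xi=\xi_0^2,\qquad T=2H'\lceil\log_2(1/\xi_0)\rceil.$$

**Two successors.** After an action incurs its costs, either the episode ends or a chain of auxiliary states reveals the successor. The $j$th state of the chain moves to state $j$ with the appropriate conditional probability, and otherwise moves along the chain. Auxiliary steps have no costs and no choice of action.

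The successor determines the path through the chain, so the agent gains no new randomness. The new horizon bound is $H'$.

**Releases.** With each original action, the agent may *release* resources that it has not yet released. The state records which resources are released. There are two kinds of release:

- If $p>0$, a *paid* release incurs cost one in a new expectation constraint with budget $p$.
- If $U=\infty$, an *unpaid* release is allowed when the resource's coordinate is at least $Tc_{\max}$.

These choices multiply the numbers of states and actions by constants.

**Resource coordinates.** A resource has range $[0,U]$, or $[0,B+(T+1)c_{\max}]$ if $U=\infty$. Its initial value is $B$. Its rule is $b^1,b^2\le b-c$, imposed even for outcomes of probability zero. The rule is dropped from the releasing step onward.

**Expectation coordinates.** We may assume $|B|\le R_c$, and that $B$ has the sign of $c$ or is zero when $c$ has one sign. In the remaining cases, the constraint is infeasible or $B$ can be lowered without effect. Choose an increasing function $\varphi$, a range, and a padding $\beta$ as follows.

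| Case | $\varphi(b)$ | Range | $\beta$ |
|---|---|---|---|
| Tight, or mixed signs | $b$ | $[-R_c,R_c]$ | $0$ |
| Otherwise, $c\ge0$ | $e^b$ | $[\lfloor\ln\eta_0\rfloor,\lceil\ln R\rceil]$ | $\eta_0$ |
| Otherwise, $c\le0$ | $-e^{-b}$ | $[-\lceil\ln R\rceil,\lceil\ln(2/\eta_0)\rceil]$ | $-\eta_0$ |

On each range, $|\varphi|\le3R$. The initial value is a rational $b$ in the range with $B+\beta\le\varphi(b)\le B+\beta+\eta_0/2$.

The last two ranges have polynomial length. Hence there is a Taylor polynomial $\hat\varphi$ of polynomial degree within $\eta_0$ of $\varphi$ on the range. In the first case take $\hat\varphi=\varphi$. The rule is
$$\hat\varphi(b)+3\eta_0\ge c+\sum_iP_i\hat\varphi(b^i).\tag{1}$$

List the coordinate of the tight budget first, and rescale all ranges to $[0,1]$. The rules define the sets $G_{s,a}$.

Choose $\delta'=\delta/\mathrm{poly}(n)$ so that a shift by $\delta'$ amounts, in the original units, to at most $\delta/2$ in a logarithmic coordinate. It should also amount to at most the tolerance of Definition 2 in every other non-tight coordinate. For $U=\infty$, this is possible because $T/H$ is polynomial. We choose $\tau=2^{-\mathrm{poly}(n)}$ last, small enough for the estimates below. From now on we use the original units.

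**Viability.** Take a feasible deterministic policy. Let it make an unpaid release as soon as one is allowed, and a paid release just before an unreleased resource fails. The expected paid-release cost is at most $p$.

At every history of positive probability, assign each unreleased resource its level and each released resource zero. At every such history after the first, assign each expectation coordinate the value with $\varphi(b)=C+\beta$, where $C$ is the conditional expected future cost. At the first history use the initial value, for which $\varphi(b)\ge C+\beta$.

Since $C=c+\sum_iP_iC^i$, we have $\varphi(b)+\eta_0\ge c+\sum_iP_i\varphi(b^i)$. This implies (1). The resulting configurations form a set as in Definition 3, which proves part 1.

**Fixing the coins.** Run the controller until it aborts or has played $T$ steps. If the episode is still running, *fall back* to a fixed stationary policy, using free actions where available.

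We use Nisan's generator [18]. For any $m$, it stretches $O(m^2)$ bits into $2^m$ blocks of $m$ bits, and each block is computable in time $\mathrm{poly}(m)$. It changes by at most $2^{-m}$ the acceptance probability of any read-once branching program of width $2^m$ that reads one block per layer.

Represent the environment by one independent uniform variable per step, and fix these variables. The event of aborting within $T$ steps is then computed by such a program. Its nodes record the MDP state and the controller's memory, so a polynomial $m$ suffices.

Use block $t$ as the controller's coins at step $t$. Averaged over the seed and the environment, the abort probability is at most $2\xi_0^2$. By Markov's inequality, it is at most $\xi_0$ for all but a fraction $2\xi_0\le\zeta$ of the seeds.

From any history, an episode lasts more than $2H'$ further steps with probability at most $1/2$. It therefore outlasts $T$ steps with probability at most $\xi_0$. For each good seed, the fallback probability $q$ is at most $2\xi_0$. We now fix a seed.

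**Expectation constraints.** A triple satisfying (1) satisfies
$$\varphi(b)+5\eta_0\ge c+\sum_iP_i\varphi(b^i).$$
Translate it by $x\ge0$.

- If $\varphi(b)=b$, the inequality survives because $P_1+P_2\le1$.
- If $\varphi(b)=e^b$, multiply by $e^x$ and use $ce^x\ge c$ and $x\le1$.
- If $\varphi(b)=-e^{-b}$, multiply by $e^{-x}$ and use $ce^{-x}\ge c$.

Allowing also for the perturbation by $\tau$, every played triple satisfies
$$\varphi(y)+15\eta_0\ge c+\sum_iP_i\varphi(y^i).$$
Since $\varphi$ is increasing, this also holds for the value of $y$ before it was lowered.

Sum these inequalities over the steps before fallback and take expectations. At fallback, $\varphi(y)\ge-4R$ for the vector held before lowering, and the expected remaining cost is at most $R$. Therefore
$$\mathbb E\Big[\sum_tc(s_t,a_t)\Big]\le\varphi(y_0)+15\eta_0H'+5Rq.\tag{2}$$

Up to an additive $4\eta_0$, the initial allowance $\varphi(y_0)$ is at most $B$ in the tight case, $B+\delta R_c$ for mixed signs, and $B+\delta|B|$ otherwise. For a good seed, all additive errors total less than $\zeta/2$.

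**Resource constraints.** Let $z_t$ be the level of the relaxed resource, with initial level $B'$ and capacity $U'$. Let $\bar\tau$ be $\tau$ times the length of the range. Initially $y_0\le B'+\bar\tau$. Before release, every played triple satisfies
$$y^i\le y-c+2\bar\tau,\qquad -\bar\tau\le y^i\le U'+\bar\tau.$$

Induction gives $z_t\ge y_t-(2t+1)\bar\tau$, and hence $z_t\ge-(2T+2)\bar\tau$. At an unpaid release, the level is at least $Tc_{\max}-(2T+2)\bar\tau$, so the same lower bound persists until step $T$.

All levels share a denominator of polynomial bit length that does not depend on $\tau$. For small enough $\tau$, the lower bound thus implies $z_t\ge0$. Failure therefore requires a paid release or a fallback. By (2), for a good seed its probability is at most $(1+\delta)p+\zeta$. This proves part 2.

**Free actions.** A fallback that uses free actions incurs no cost and causes no new failure. When $\varphi(b)=e^b>0$, the term $5Rq$ can therefore be removed from (2). The estimates for these coordinates and for all resources then hold for every seed. When $p=0$, there are no paid releases, so failure is impossible. This proves part 3. ∎

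## C Proofs for Section 4

### C.1 Proof of Lemma 1

First take one dimension. Rescale so that the lattice points of the cell are $\{0,\dots,L\}$. Identify a measure with its generating polynomial in $X$, so that convolution is multiplication. Then
$$K=\Big(\frac{1+X+\dots+X^{4L-1}}{4L}\Big)^D.$$
Multiplying one factor by $X-1$ gives $(X^{4L}-1)/(4L)$. Consequently,
$$\|(X-1)^nK\|_1\le(2L)^{-n}\qquad(0\le n\le D).\tag{3}$$

For $0\le x\le L$, Taylor's formula at $X=1$ reads
$$X^x=\sum_{n<D}\binom xn(X-1)^n+(X-1)^D\psi_x,\qquad \psi_x=\sum_{j=0}^{x-D}\binom{x-1-j}{D-1}X^j.$$
We have $\|\psi_x\|_1=\binom xD\le L^D$. By (3), $X^xK$ is within $2^{-D}$ of
$$T_x=\sum_{n<D}\binom xn(X-1)^nK.$$

View $\binom xn$ as a polynomial in $x/L$. Its absolute coefficients sum to at most $\prod_{i<n}\frac{L+i}{1+i}\le L^n$. Hence $T_x=\sum_{j<D}(x/L)^j\beta_j$ for signed measures $\beta_j$ that do not depend on $x$ and satisfy
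$$\sum_j\|\beta_j\|_1\le\sum_{n<D}L^n(2L)^{-n}\le2.$$
In particular, $\|T_x\|_1\le2$.

In $k$ dimensions, replace the factors of the product measure $\bigotimes_iX_i^{x_i}K_i$ by $T_{x_i}$, one at a time. The total error is at most $(1+2+\dots+2^{k-1})2^{-D}\le2^{k-D}$. Integrating against $\nu$ shows that $\nu*K$ is within $2^{k-D}\|\nu\|_1$ of
$$\sum_\alpha M_\alpha(\nu)\bigotimes_i\beta_{i,\alpha_i}.$$
This measure has norm at most $2^k\max_\alpha|M_\alpha(\nu)|$. ∎

### C.2 Proof of Lemma 2

**Finding a column.** Let $w\in[-1,1]^N$ be rational. There are polynomially many choices of state, action, and labels. For each choice, $\langle w,\Phi(m)\rangle$ is a polynomial of degree at most $kD$ in the $4k$ variables $(g,x)$. The exact columns are described by polynomial inequalities in these variables.

Feasibility of such systems in a fixed number of variables is decidable in time polynomial in their number, degree, and bit length [20]. Bisect first on the objective and then on the coordinates of $(y,y^1,y^2)$. This finds a lattice cube of side $1/Q$ containing an exact column within $\eta/(4H)$ of optimal.

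The labels impose box constraints with lattice endpoints. The cube therefore contains a lattice column with the same labels. Passing to it changes each entry of $\Phi$ by at most $2kD/(Q\min_j\ell_j)$, and hence changes the objective by at most $\eta/(4H)$.

Let $m$ be the best lattice column found. Let $f(w)$ be whichever of $0$ and $H\Phi(m)$ has the larger inner product with $w$. Take $f(w)=0$ if there are no exact columns. If (MP) is feasible, integrating against a solution gives
$$\langle w,e-f(w)\rangle\le\eta/2.\tag{4}$$

**Collecting columns.** Run the central-cut ellipsoid method [9, §3.2] on $[-1,1]^N$. If the center $w$ is outside the cube, cut with a violated facet. Otherwise compute $f(w)$. If (4) fails, report infeasibility, and if $f(w)=e$, we have a solution. In the remaining case, keep the halfspace
$$\{w':\langle w',e-f(w)\rangle\ge\langle w,e-f(w)\rangle\}.$$

Put $h=\eta/(2N(H+1))$. After polynomially many steps, the points of the cube that survive all cuts have volume less than $h^N$. Let $F$ be the set of vectors $f(w)$ collected.

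Suppose the $\ell_1$-distance from $e$ to the convex hull of $F$ exceeds $\eta$. By duality, some $w^*\in[-1,1]^N$ has $\langle w^*,e-f\rangle>\eta$ for every $f\in F$. Entries of $\Phi$ lie in $[-1,1]$, so $\|e-f\|_1\le N(H+1)$. By (4), every point of the cube within sup-distance $h$ of $w^*$ survives all cuts. These points have volume at least $h^N$, a contradiction.

A linear program over the convex hull of $F$ now gives an $\eta$-solution. ∎

### C.3 Proof of Lemma 3

Define three measures on configurations:

- $\mathrm{out}$ puts mass $\mu(m)$ at the starting configuration of each column $m$.
- $\mathrm{in}$ puts mass $\mu(m)P_i$ at each continuing successor of $m$.
- $\mathrm{src}$ is the unit mass at the corner of $C_0$.

Let $\nu=\mathrm{out}-\mathrm{in}-\mathrm{src}$, and split it as $\sum_C\nu_C$ according to the cell labels. Then $\sum_C\|\nu_C\|_1\le2H+1$. The moments of the measures $\nu_C$ are the entries of $\sum_m\mu(m)\Phi(m)-e$. Lemma 1 gives
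$$\|\nu*K\|_1\le2^k\big(\eta+2^{-D}(2H+1)\big).$$

Let $W(s,y)\in[0,1]$ be the probability of aborting during this phase, starting from line 2 at $(s,y)$. The weights in line 2 sum to $(\mathrm{out}*K)(s,y)$. Conditioning on one step gives
$$(\mathrm{out}*K)(s,y)\,W(s,y)=\sum_{m\text{ at }s}\mu(m)K(y-y(m))\sum_{i\text{ continuing}}P_i\,W\big(s^i,\ y^i(m)+y-y(m)\big).$$
If all weights vanish, both sides are zero.

Summing over $(s,y)$ yields $\langle\mathrm{out}*K,W\rangle=\langle\mathrm{in}*K,W\rangle$. The abort probability is therefore
$$\langle\mathrm{src}*K,W\rangle=-\langle\nu*K,W\rangle\le\|\nu*K\|_1.\qquad∎$$

## D Proofs for Section 5

### D.1 Proof of Theorem 2

**Complexity.** The grid in coordinates $2,\dots,k$ is the same in every round. Let $\Gamma=(10D/\sigma+1)^{k-1}$. After line 5, the library has at most $S\Gamma$ entries. Each entry activates $O(D\Gamma)$ cells, and the first round has $O(SD\Gamma)$ active cells. Thus the number of programs, and the number of rows in each, are polynomially bounded in advance.

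Choose one $Q=2^{\mathrm{poly}}$ that is divisible by $5D2^J/\sigma$ and satisfies Lemma 2 in every round. Then $1/Q\le\tau$, and all corners and thresholds are lattice points. Lemma 2 gives the running time.

**Completeness.** We show by induction that after round $j$,
$$\big(s,\ b+(2^{-j},j\sigma,\dots,j\sigma)\big)\text{ is covered whenever }(s,b)\text{ is viable}.\tag{5}$$
Line 5 does not change the covered set.

At the start of round $j$, call a viable $(s,b)$ *pending* if $(s,b+u)$ is not covered. Configurations that are not pending already satisfy (5).

Let $(s,b)$ be pending. If $j>1$, the induction hypothesis gives an entry $(s,t)$ with $t\le b+u+(2^{1-j},0,\dots,0)$. This entry does not cover $(s,b+u)$, so $b_1<t_1\le b_1+2^{1-j}$. It follows that for every $x\in u+[0,\ell]$, the cell whose half-open box contains $b+x$ is active at $s$. The same conclusion is immediate for $j=1$.

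Now fix a pending $(s,b)$. Let $o$ be the least grid point with $o\ge b+u$, and put $x=o-b\in u+[0,\ell]$. Starting at $(s,b)$, play moves with viable successors until the episode ends or the configuration is no longer pending. Translate every move by $x$.

Label each translated pending configuration by its half-open cell. Label every other successor by an entry that covers it, which exists because $x\ge u$. Let $\mu$ be the expected number of uses of each resulting exact column.

The mass of $\mu$ is at most $H$. Every use of a column is either the first step or follows a continuing outcome. Flow is therefore conserved exactly, and so are its moments. Thus $\mu$ solves (MP) for the source cell with corner $o$.

Lemma 2 finds an $\eta$-solution for this source. The new entry has threshold
$$o+4D\ell\le b+u+5D\ell=b+(2^{-j},j\sigma,\dots,j\sigma).$$
This proves (5). Since $2^{-J}\le\tau$ and $J\sigma=\delta$, the answer "not viable" is always correct.

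**Soundness.** Control passes to an entry only when the held vector is at least its threshold $o+4D\ell$. Line 1 of Algorithm 1 therefore only lowers the vector.

A triple played by a round-$j$ entry is within $1/Q$ of $g+(x,x,x)$, where $g\in G_{s,a}$ and $0\le x\le u+(4D+1)\ell$. Coordinates $2,\dots,k$ of $x$ are at most $j\sigma\le\delta$, as Definition 4 requires.

An entry hands control only to entries from earlier rounds, so there are at most $J$ phases. By Lemma 3, each aborts with probability at most $2^{k+1}\eta=\xi/(2J)$.

The controller stores only the current entry and a lattice vector. It can evaluate $K$ in polynomial time, since in one rescaled coordinate
$$K(n)=(4L)^{-D}\sum_{\substack{0\le i\le D\\4Li\le n}}(-1)^i\binom Di\binom{n-4Li+D-1}{D-1}.$$

Finally, implement each step with polynomially many fair bits. Use only choices of positive probability, and allow total variation error $\xi/(2H)$ per step. The expected number of steps is at most $H$, so a coupling shows that this adds at most $\xi/2$ to the abort probability. ∎

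### D.2 Proof of Theorems 3 and 4

For a demand $a$, add the expectation constraint $(-r,-a)$. Declare it tight for Theorem 3, and declare the chosen constraint tight for Theorem 4. Apply Theorems 1 and 2 with $\zeta/2$ in place of $\zeta$. Say that $a$ is *accepted* if a controller is returned. If $a$ is rejected, no feasible deterministic policy has value at least $a$.

First test $a=-R_r$, or $a=0$ if $r\ge0$. If it is rejected, (CON) is infeasible. Otherwise bisect, keeping an accepted lower endpoint and an upper endpoint that is either rejected or equal to $R_r$. After polynomially many tests, we have an accepted $a\ge V^*-\zeta/2$.

Return its seeded policy. With probability at least $1-\zeta$, this policy meets all relaxed constraints, including the demand. Its value is then at least
$$v=\begin{cases}a-\zeta/2&\text{if the demand is tight},\\(1-\delta)a-\zeta/2&\text{if it is not tight and }r\ge0,\\a-\delta R_r-\zeta/2&\text{otherwise}.\end{cases}$$
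These numbers satisfy the stated bounds.

For the fallback, use actions that are free for the original constraints. The proof of part 3 of Theorem 1 treats each constraint separately, so it applies to those constraints unchanged. ∎

### D.3 Proof of Theorem 5

Write $V^*(\theta)$ for the optimum with parameters $\theta$. It is nondecreasing in each coordinate and lies in $[0,R_r]$.

**A feasible subroutine.** Take a rational $\theta'$ and $\lambda=1+h$ with $h\in(0,1]$. Apply Theorem 3 with $\delta=h/2$ and additive parameter $\min\{\zeta,\ \delta\min_i\theta'_i\}$. Every relaxed budget, and every relaxed nonzero risk bound, is at most $\lambda$ times the original.

By part 3 of Theorem 1, the policy is feasible for $\lambda\theta'$ under every seed. Some seed attains the returned number $v$, so
$$V^*(\theta')-\zeta\le v\le V^*(\lambda\theta').\tag{6}$$

**The algorithm.** For $h=1,\frac12,\frac14,\dots$, choose rational vectors $\theta^-\in[\theta/\lambda^2,\theta/\lambda]$ and $\theta^+\in[\theta,\lambda\theta]$. Run the subroutine on both, obtaining $v^-$ and $v^+$. Return the policy for $\theta^-$ as soon as
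$$v^-+2\zeta\ge(1-\epsilon)(v^++\zeta).\tag{7}$$

**Correctness.** The policy is feasible for $\lambda\theta^-\le\theta$. By (6), $v^++\zeta\ge V^*(\theta)$. Hence (7) gives $v^-\ge(1-\epsilon)V^*(\theta)-2\zeta$. This proves parts 1 and 2.

**Complexity.** Let $F(\theta)=\ln(V^*(\theta)+\zeta)$. Its range has length at most $\Lambda=\ln(1+R_r/\zeta)$, which is polynomial. By (6), test (7) succeeds whenever
$$F(\lambda^2\theta)-F(\theta/\lambda^2)\le\epsilon.$$

Pass from $\theta/\lambda^2$ to $\lambda^2\theta$ one coordinate at a time. There are at most $2d$ coordinates. Conditional on the others, $\ln\theta_i$ has density at most $2\kappa$. Any nondecreasing function $f$ with range of length at most $\Lambda$ satisfies
$$\int_{\mathbb R}\big(f(x+a)-f(x-a)\big)\,dx\le2a\Lambda.$$
Taking $a=2\ln\lambda\le2h$ gives
$$\mathbb E\big[F(\lambda^2\theta)-F(\theta/\lambda^2)\big]\le16d\kappa\Lambda h.$$

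By Markov's inequality, the algorithm continues beyond $h$ with probability at most $16d\kappa\Lambda h/\epsilon$. With probability at least $1-\rho$, it therefore stops no later than the first $h\le\rho\epsilon/(16d\kappa\Lambda)$. Theorem 3 bounds the time of every call up to that point, which proves part 3. ∎
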